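\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}

\title[A Short Proof of Chase's Lower Bound]{A Short Proof of Chase's Lower Bound for Trace Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chase exhibited two $n$-bit strings that take $\Omega(n^{3/2}/\log^7 n)$ traces to distinguish, for any fixed deletion probability in $(0,1)$ and any fixed error probability in $(0,\frac12)$. We give a short, elementary proof that they take $\Omega(n^{3/2})$ traces, and we show that this is the correct order for these two strings.
\end{abstract}

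\maketitle

\section{Introduction}

Let $x \in \{0,1\}^n$ and $q \in (0,1)$. Erase the bits of $x$ independently, each with probability $q$, and close up the gaps; the result is a \textit{trace} of $x$. Thus $01101$ produces the trace $010$ when its third and fifth bits are erased. Trace reconstruction asks how many independent traces of an unknown string one must see in order to identify it.

Lower bounds come from pairs of strings that are hard to tell apart. A \textit{test} is a rule, possibly randomized, that reads $T$ independent traces and names a string. It \textit{distinguishes $x$ from $y$ with probability at least $1-\delta$} if, whichever of the two strings produced the traces, it names the wrong string with probability at most $\delta$. Only $\delta < \frac12$ is meaningful, since a coin toss achieves $\delta = \frac12$ with no traces at all.

The problem goes back to Batu, Kannan, Khanna, and McGregor \cite{BKKM}, who observed that locating a single $1$ among $0$'s takes $\Omega(n)$ traces (see also \cite{MPV}). Holden and Lyons \cite{HL} reached $\Omega(n^{5/4}/\sqrt{\log n})$ by hiding a defect in an alternating string, and Chase \cite{Chase} reached $\Omega(n^{3/2}/\log^7 n)$ with a variant of their pair. For general strings much more has recently been shown. Burudgunte, Valiant, and Wang \cite{BVW} prove that quasipolynomially many traces suffice, and a preprint of OpenAI \cite{OAI} proves that $n^{\Omega(\log\log n)}$ are necessary, using different strings built by an induction over many scales.

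This paper is about Chase's pair. For $k \ge 1$ and $n = 4k+3$, it is
$$x_n = (01)^k \, 1 \, (01)^{k+1}, \qquad y_n = (01)^{k+1} \, 1 \, (01)^k.$$
We prove Theorem 1 of \cite{Chase}, without its factor of $\log^7 n$.

\begin{theorem}\label{thm:main}
For every $q \in (0,1)$ there is $c = c(q) > 0$ with the following property. For all $k \ge 1$ and $\delta \in (0,\frac12)$, a test that distinguishes $x_n$ from $y_n$ with probability at least $1-\delta$ must use at least
$$c \, n^{3/2} \log \frac{1}{4\delta(1-\delta)}$$
traces.
\end{theorem}

The proof in \cite{Chase} works with the law of the trace itself. It counts subsequences, expands a square into a sum over two locations of the defect, and finds cancellation in that sum through fine binomial asymptotics and several approximate symmetries. We instead tell the test where the trace of each block $01$ ends and the next begins. The pieces are then independent, so the corresponding square is the variance of a sum of independent variables, and its cross terms vanish exactly. This also explains the exponent. The defect lands in one of about $\sqrt n$ places, and passing from $x_n$ to $y_n$ changes the probability of each place by about $1/n$. The squares of these changes add up to about $n^{-3/2}$.

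Several ingredients are borrowed. Holden and Lyons \cite[Lemma 2.4]{HL} already regard the traces of blocks as independent letters among which the defect hides; they go on to bound a total variation distance by a coupling based on a theorem of Liggett. The base case of the induction in \cite{OAI} cuts concatenations of Chase's strings into the same blocks that we use, and likewise forgets the positions of the blocks. That preprint also controls likelihood ratios by moments of polynomials in independent variables. From \cite{Chase} we keep the passage from the Hellinger distance to a chi-square sum over a typical set, and the idea of bounding its denominator by the event that the defect is deleted. Our contribution is to observe that, for $x_n$ and $y_n$, these ideas together reduce the theorem to one exact variance computation and one estimate of a central binomial coefficient.

One can also ask to reconstruct a uniformly random string. By an argument of McGregor, Price, and Vorotnikova \cite{MPV} (see also \cite[Section 4]{HL}), Theorem \ref{thm:main} yields Theorem 2 of \cite{Chase} without its iterated logarithms.

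\begin{theorem}\label{thm:avg}
For every $q \in (0,1)$ there is $c' = c'(q) > 0$ such that, for all large $N$, no rule recovers a uniformly random $N$-bit string from at most $c'\log^{5/2} N$ traces with probability greater than $\exp(-N^{0.15})$.
\end{theorem}

The paper is arranged as follows. Section 2 reduces Theorem \ref{thm:main} to a single inequality, which is proved in Section 3. Section 4 contains the proof of a binomial estimate used there, and the deduction of Theorem \ref{thm:avg}. Section 5, which is independent of the rest, shows that $O(n^{3/2})$ traces suffice to distinguish $x_n$ from $y_n$.

\section{Setting Up the Proof of Theorem \ref{thm:main}}

We write $X \lesssim Y$ if $X \le CY$ for a constant $C$ depending only on $q$, and $X \asymp Y$ if $X \lesssim Y \lesssim X$. Put
$$p = 1-q, \qquad s = 1-q^2, \qquad K = k+1,$$
so that $K \asymp n$.

Each of $x_n$ and $y_n$ consists of $2K$ \textit{blocks}: there are $2K-1$ copies of $01$ and one lone $1$, the \textit{defect}. A block \textit{survives} if its trace is nonempty. This has probability $s$ for a copy of $01$, and probability $p \le s$ for the defect. The \textit{parsed trace} is the list, in order, of the traces of the surviving blocks. It is a word $w$ over the three-letter alphabet $\Sigma = \{0,1,01\}$, and $|w|$ denotes its number of letters. It does not record which blocks survived, nor which letter, if any, came from the defect.

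Let $\mu$ and $\nu$ be the laws of the parsed traces of $x_n$ and $y_n$. Concatenating the letters of a parsed trace gives an ordinary trace, so it is enough to prove Theorem \ref{thm:main} for tests that read parsed traces.

We begin with the standard bound in terms of the Hellinger distance. Let
$$A = \sum_w \sqrt{\mu(w)\nu(w)}, \qquad H^2 = \sum_w \left(\sqrt{\mu(w)}-\sqrt{\nu(w)}\right)^2 = 2(1-A).$$
Suppose a test reads $T$ parsed traces and errs with probability at most $\delta < \frac12$ on each string. Its two error probabilities add up to at least $\theta := \sum \min(\mu^T,\nu^T)$, where $\mu^T,\nu^T$ are the product measures. So $\theta \le 2\delta < 1$, and by Cauchy--Schwarz,
$$A^{2T} = \left(\sum \sqrt{\min(\mu^T,\nu^T)\max(\mu^T,\nu^T)}\right)^2 \le \theta(2-\theta) \le 4\delta(1-\delta).$$
Given that the defect is deleted, the two parsed traces have the same law. Hence $A \ge q$, and $\log(1/A) \le (1-A)/A \le H^2/(2q)$. It follows that
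$$T H^2 \ge q \log\frac{1}{4\delta(1-\delta)},$$
and it remains to show that $H^2 \lesssim K^{-3/2}$.

Let $E$ be the set of words with $|w| \le (1+s)K$. Such a word has at most $2K-1$ letters, so $\nu$ is positive on $E$. Under either law, $|w|$ is a sum of $2K$ independent indicators and has mean at most $2sK$. By Hoeffding's inequality \cite{Hoeffding}, such a sum exceeds its mean by $t > 0$ or more with probability at most $e^{-t^2/K}$. Taking $t = (1-s)K$ gives $\mu(E^c),\nu(E^c) \le e^{-q^4K}$. Since $(\sqrt a-\sqrt b)^2$ is at most $(a-b)^2/b$, and also at most $a+b$,
$$H^2 \le \sum_{w \in E} \frac{(\mu(w)-\nu(w))^2}{\nu(w)} + 2e^{-q^4K}.$$
Theorem \ref{thm:main} therefore follows from
\begin{equation}\label{eqn:main}
\sum_{w \in E} \frac{(\mu(w)-\nu(w))^2}{\nu(w)} \lesssim K^{-3/2}.
\end{equation}

\section{Establishing Inequality \eqref{eqn:main}}

\subsection{Exact Formulas for $\mu$ and $\nu$}

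Among $a$ copies of $01$, exactly $i$ survive with probability
$$b_a(i) = \binom{a}{i}s^i(1-s)^{a-i},$$
which is $0$ for $i > a$. Given which copies survive, their traces are independent letters with law $\rho$, where
$$\rho(0) = \rho(1) = \frac{q}{1+q}, \qquad \rho(01) = \frac{p}{1+q}.$$

The empty word has probability $q^n$ under both $\mu$ and $\nu$, so it contributes nothing to \eqref{eqn:main}. For $m \ge 0$ and $w = (w_0,\dots,w_m) \in \Sigma^{m+1}$, put
$$\rho(w) = \prod_{i=0}^m \rho(w_i), \qquad Z_i = Z_i(w) = \frac{1_{w_i = 1}}{\rho(1)}.$$
There are two ways to obtain $w$. Either the defect is deleted and $m+1$ other blocks survive, or the defect survives along with $i$ blocks on its left and $j = m-i$ on its right. In the second case, the letter $w_i$ is forced to be $1$ instead of being drawn from $\rho$, which replaces $\rho(w)$ by $\rho(w)Z_i$. Therefore, with $i,j$ ranging over nonnegative integers,
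\begin{align}
\mu(w) &= \rho(w)\Big[q\, b_{2K-1}(m+1) + p\sum_{i+j=m} b_{K-1}(i)\,b_K(j)\,Z_i\Big], \label{eqn:mu}\\
\nu(w) &= \rho(w)\Big[q\, b_{2K-1}(m+1) + p\sum_{i+j=m} b_K(i)\,b_{K-1}(j)\,Z_i\Big]. \label{eqn:nu}
\end{align}
Since $b_{K-1}(i) = \frac{K-i}{q^2K}\,b_K(i)$, the coefficients in the two sums differ by
\begin{equation}\label{eqn:d}
d(i,j) := b_{K-1}(i)\,b_K(j)-b_K(i)\,b_{K-1}(j) = \frac{j-i}{q^2K}\,b_K(i)\,b_K(j).
\end{equation}

\subsection{A Variance Computation}

All of the cancellation in the proof takes place in the next lemma.

\begin{lemma}\label{lem:var}
For $0 \le m \le 2K-2$,
$$\sum_{w \in \Sigma^{m+1}} \frac{(\mu(w)-\nu(w))^2}{\nu(w)} \le \frac{p^2}{q^2}\sum_{i+j=m} \frac{d(i,j)^2}{b_{2K-1}(m+1)}.$$
\end{lemma}

\begin{proof}
Subtract \eqref{eqn:nu} from \eqref{eqn:mu} in the numerator, and keep only the first term of \eqref{eqn:nu} in the denominator. This bounds the left side by
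$$\frac{p^2}{q\,b_{2K-1}(m+1)} \sum_{w \in \Sigma^{m+1}} \rho(w)\Big(\sum_{i+j=m} d(i,j)Z_i\Big)^2.$$
Under the product measure $\rho$ on $\Sigma^{m+1}$, the variables $Z_0,\dots,Z_m$ are independent, with mean $1$ and variance $1/\rho(1)-1 = 1/q$. The inner sum has mean $\sum_{i+j=m} d(i,j)$, which is $0$ because $d(j,i) = -d(i,j)$. Its second moment is therefore its variance, namely $\frac1q\sum_{i+j=m} d(i,j)^2$.
\end{proof}

\subsection{Completing the Proof of \eqref{eqn:main}}

We need one binomial estimate, which is checked in Section 4.

\begin{lemma}\label{lem:binom}
If $i,j \ge 0$ and $i+j+1 \le (1+s)K$, then
$$\frac{b_K(i)\,b_K(j)}{b_{2K-1}(i+j+1)} \lesssim K^{-1/2}.$$
\end{lemma}

Sum Lemma \ref{lem:var} over all $m$ with $m+1 \le (1+s)K$, substitute \eqref{eqn:d}, and apply Lemma \ref{lem:binom} to one of the two factors $b_K(i)b_K(j)$. The result is
$$\sum_{w \in E} \frac{(\mu(w)-\nu(w))^2}{\nu(w)} \lesssim K^{-5/2}\sum_{i,j \ge 0} (j-i)^2\, b_K(i)\,b_K(j).$$
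The last sum is the variance of the difference of two independent $\Bin(K,s)$ variables, so it equals $2Ks(1-s)$. This proves \eqref{eqn:main}, and with it Theorem \ref{thm:main}. \qed

\section{Remaining Proofs}

\begin{proof}[Proof of Lemma \ref{lem:binom}]
We may assume $i,j \le K$, as otherwise the left side is $0$. Let $m = i+j$ and $\ell = 2K-m$. The hypothesis says that $\ell \ge q^2K+1$, so $\ell \ge 2$ and $\ell \asymp K$. Writing out the factorials gives
$$\frac{b_K(i)\,b_K(j)}{b_{2K-1}(m+1)} = \frac{(1-s)^2}{s}\cdot\frac{2K(m+1)}{\ell(\ell-1)}\cdot\frac{\binom{m}{i}\binom{\ell}{K-i}}{\binom{2K}{K}}.$$
By Stirling's formula, $\max_t \binom{a}{t} = \binom{a}{\lfloor a/2 \rfloor} \asymp 2^a/\sqrt{a+1}$ for all $a \ge 0$. The powers of $2$ cancel because $m+\ell = 2K$, and so the right side is
$$\lesssim \frac{m+1}{K}\cdot\frac{\sqrt{K}}{\sqrt{(m+1)K}} = \frac{\sqrt{m+1}}{K} \lesssim K^{-1/2},$$
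as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:avg}]
Let $n$ be the largest integer with $n \equiv 3 \pmod 4$ and $2^n \le \sqrt N$. Cut the random string into $M = \lfloor N/n \rfloor$ segments of length $n$ and a remainder. We may help the rule by revealing the remainder, and by marking in each trace the part that came from each segment. The segments, each taken with its own traces, are independent and identically distributed. The best possible success probability is the sum, over all observations, of the largest joint probability of that observation and a string. By independence it equals $\sigma^M$, where $\sigma$ is the best success probability for one segment.

Apply Theorem \ref{thm:main} with $\delta = N^{-1/4}$. If $c'$ is small enough and $N$ is large, then every rule for one segment that uses at most $c'\log^{5/2}N$ traces errs with probability more than $N^{-1/4}$ on at least one of $x_n$ and $y_n$. Hence $1-\sigma \ge 2^{-n}N^{-1/4} \ge N^{-3/4}$, and $\sigma^M \le \exp(-MN^{-3/4}) \le \exp(-N^{0.15})$ for large $N$.
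\end{proof}

\section{A Matching Upper Bound}

Holden and Lyons \cite[Proposition 1.2]{HL} distinguish their own pair with $O(n^{3/2}\log n)$ traces. For $x_n$ and $y_n$, a weighted count of the $1$'s near the middle of the trace shows that the order $n^{3/2}$ in Theorem \ref{thm:main} cannot be improved. Traces in this section are ordinary, not parsed.

\begin{proposition}
For every $q \in (0,1)$ there is $C = C(q)$ such that, for all $k \ge 1$ and $\delta \in (0,\frac12)$, a randomized test distinguishes $x_n$ from $y_n$ with probability at least $1-\delta$ using at most $Cn^{3/2}\log(1/\delta)$ traces.
\end{proposition}

\begin{proof}
Given a trace, append to it an independent trace of the infinite string $0101\cdots$, and call the result $U_1U_2\cdots$. Put
$$L = 2\sqrt n, \qquad \phi(t) = \max\big(0,\,2L-|t-2kp-L|\big), \qquad S = \sum_{t \ge 1}\phi(t)U_t.$$
The function $\phi$ is $1$-Lipschitz and has slope $1$ on $[2kp-L,\,2kp+L]$.

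We first compare the means of $S$. The strings differ only in positions $2k+1$ and $2k+2$, where $x_n$ has $10$ and $y_n$ has $01$. The traces of $10$ and $01$ can be coupled to agree unless both bits are kept. So, with $B \sim \Bin(2k,p)$ the number of earlier bits kept,
$$\E_{y_n}S-\E_{x_n}S = p^2\,\E\big[\phi(B+2)-\phi(B+1)\big] \ge \tfrac34 p^2.$$
Indeed, the bracket is always at least $-1$. It equals $1$ when $|B-2kp| \le \sqrt n$, which has probability at least $\frac78$ by Chebyshev's inequality.

We next bound the variance of $S$, for either string. Let $V$ be $U$ with the defect removed, if it was kept. Then $V$ is a trace of $0101\cdots$. The gaps between its kept positions are independent geometric variables, each odd with probability $\frac{1}{1+q}$. Thus $V$ is a two-state Markov chain that changes state with that probability, and $|\Cov(V_t,V_u)| \le \big(\frac{1-q}{1+q}\big)^{|t-u|}$. Consequently
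$$\Var \sum_t \phi(t)V_t \lesssim \sum_t \phi(t)^2 \lesssim n^{3/2}.$$
Putting the defect back, at position $u$ say, changes the sum by
$$\phi(u)+\sum_{t \ge u}\big(\phi(t+1)-\phi(t)\big)V_t,$$
which is at most $6L$ in absolute value. Hence $\Var S \lesssim n^{3/2}$ as well.

Now average $S$ over $O(n^{3/2})$ traces, and compare the average with the midpoint of the two means. By Chebyshev's inequality, this test errs with probability at most $\frac14$. A majority vote over $O(\log(1/\delta))$ independent repetitions errs with probability at most $\delta$.
\end{proof}

\end{document}
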